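# Exact Collisions of Finite-Time Diffusion Embeddings Are Dense in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the embedding that maps a density $p$ on $\mathbb R^d$ to the law, at a fixed time $t$, of the Langevin diffusion with target $p$ started from a base density $\nu$. Glaser et al. (2023) asked whether it defines a Hilbertian metric, in the hope of obtaining tractable kernels that avoid the blindness of score-based methods. We prove that, for every $d\ge1$, every $0<t<\infty$ and every smooth positive $\nu$, any finite list of densities can be changed, arbitrarily little in total variation, into smooth positive densities whose embeddings are *exactly equal*. The embedding therefore determines no nonconstant functional of the target that is continuous in total variation. The perturbed densities have the tails of $\nu$, but their scores are large on thin sets.

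## 1 Introduction

Kernel calibration tests compare the predictions of a probabilistic model through a kernel on distributions (Widmann et al., 2021). For unnormalized predictions, kernels based on the maximum mean discrepancy (MMD) require running a sampler to convergence. Score-based methods avoid this cost, but they can be insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020).

Glaser et al. (2023) proposed a score-based calibration test and observed that a diffusion connects the two approaches. Start the Langevin diffusion with target $p$ from a fixed density $\nu$, and represent $p$ by its law at time $t$. Letting $t\to0$ gives their kernelized generalized Fisher divergence, and letting $t\to\infty$ gives the MMD. They left open whether intermediate times also give Hilbertian metrics. Such a metric might detect the global shape of a target at a finite simulation cost.

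The underlying question is what a finite run of Langevin dynamics reveals about its equilibrium. An isolated pair of targets with the same embedding would not settle it. The embedding might still determine the target up to a small error, or at least determine the weights of its modes. We show that it does neither.

**Contributions** Our main result, Theorem 3.1, holds in every dimension, at every finite time and for every smooth positive base density. It states that $N$-tuples of smooth positive targets with one common embedding are dense, in total variation, among all $N$-tuples of densities. For example, a single fiber of the embedding can approximate every Gaussian in a compact range of means and covariances. The proof, outlined in Section 4, builds a microscopic *switch*. Its two states give different equilibrium weights to neighboring regions and lead to the same law at time $t$. An array of switches then encodes an arbitrary density. In Section 5 we deduce that calibration statistics built on the embedding vanish exactly for some severely miscalibrated models.

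## 2 Background

**Notation** We fix $d\ge1$, a time $t\in(0,\infty)$ and a $C^\infty$, strictly positive probability density $\nu$ on $\mathbb R^d$. The score of $p$ is $s_p=\nabla\log p$. We write $\mathcal P_\nu$ for the set of $C^\infty$ positive probability densities $p$ such that
$$\log(p/\nu)\ \text{ is bounded}\qquad\text{and}\qquad\int\|s_p-s_\nu\|^2\,\nu\,dx<\infty .$$
Total variation is measured by the $L^1$ norm $\|\cdot\|_1$. We set
$$\psi(\lambda)=\frac{\lambda}{e^{t\lambda}-1},\qquad\psi(0)=\frac1t .$$

### 2.1 Diffusion Embeddings

For $p\in\mathcal P_\nu$, consider
$$dX_\tau=s_p(X_\tau)\,d\tau+\sqrt2\,dB_\tau,\qquad X_0\sim\nu .$$
This process does not explode, because its reversible measure is finite (Grigor'yan, 2009, Theorem 11.8). The *diffusion embedding* $\Phi_t(p)$ is the density of $X_t$.

The feature map of Glaser et al. (2023) is $\nabla\log\Phi_t(p)$. They also consider the MMD between $\Phi_t(p)$ and $\Phi_t(p')$. Any Hilbert-valued function of $\Phi_t$ gives a Hilbertian pseudometric, so the issue is which targets are at distance zero. Our results apply to every feature map that factors through $\Phi_t$.

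### 2.2 Recovering a Diffusion from Its Marginals

**Many times** The marginals on a whole time interval determine a gradient drift when the diffusivity is known (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2026) and Yu and Li (2026) give conditions under which they also determine the diffusion coefficient.

**One time** Inverting $\Phi_t$ is a parabolic inverse problem with final-time data. For related equations, uniqueness holds under monotonicity assumptions (Isakov, 1991; Cen et al., 2025). Counterexamples exist for source terms (Isakov, 1991) and for zeroth-order coefficients (Cristofol and Kawano, 2026). Ekström et al. (2013) construct one-dimensional martingale diffusions with a prescribed marginal by solving a problem for finite chains and passing to a limit. We also start from finite chains. None of these works shows that the solutions for one observation can approximate arbitrary prescribed targets.

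**Approximate and exact collisions** It is a familiar consequence of metastability that high barriers can make the finite-time laws of different targets *close*. This obstructs uniform recovery, but it is compatible with injectivity and with consistent testing against each fixed alternative. Exact equality is an infinite-dimensional nonlinear constraint, and it is the subject of this paper.

## 3 Density of Exact Collisions

**Theorem 3.1.** *Let $d\ge1$ and $0<t<\infty$, and let $\nu$ be a smooth positive probability density on $\mathbb R^d$. For any probability densities $P_1,\dots,P_N$ on $\mathbb R^d$ and any $\varepsilon>0$, there are $p_1,\dots,p_N\in\mathcal P_\nu$ such that*
$$\|p_i-P_i\|_1<\varepsilon\quad(1\le i\le N),\qquad\Phi_t(p_1)=\dots=\Phi_t(p_N).$$
*The common embedding can be chosen equal to $\nu$ outside a compact set and within $\varepsilon$ of $\nu$ in $L^1$.*

The proof is given in Section 4.2. By taking a finite net, the list can be replaced by any $L^1$-compact family of densities.

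**Corollary 3.2.** *Any two nonempty $L^1$-open subsets of $\mathcal P_\nu$ contain targets with the same embedding. If a map from $\mathcal P_\nu$ to a metric space is $L^1$-continuous and is a function of $\Phi_t$, then it is constant.*

*Proof.* The first claim is the case $N=2$ of Theorem 3.1. For the second, apply the first to the preimages of two disjoint balls. ∎

No regularity is assumed of the dependence on $\Phi_t$. In particular, no test based on unpaired samples of $X_0$ and $X_t$ can decide between two nonempty open hypotheses about the target, even with consistency required only pointwise.

## 4 Switches and Their Realization

**General Recipe** We choose the common embedding $\mu$ first, and then look for many functions $U$ such that $p\propto\mu e^U$ satisfies $\Phi_t(p)=\mu$. Thin walls on which $\mu$ is very small divide space into rooms, and consecutive rooms communicate through doors. In a suitable limit, $U$ is constant on each room and the constants solve a finite system. We design this system to have many regular solutions, and then lift all of them to exact solutions with the same $\mu$.

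### 4.1 Finite Chains

A *chain* has rooms $a=0,\dots,K$ and doors $e=1,\dots,K$, where door $e$ joins rooms $e-1$ and $e$. Its data are resistances $r_e>0$, transfers $g_e\in\mathbb R$, and masses $m_a\in(0,\infty]$ with $m_0=m_K=\infty$.

Rooms of infinite mass are *reservoirs* and the others are *wells*. The transfer $g_e$ is the net mass that must cross door $e$ by time $t$. Thus well $a$ ends with mass $m_a$ and starts with mass
$$n_a=m_a+g_{a+1}-g_a .$$

Given heights $c=(c_1,\dots,c_K)$, put $c_0=0$, $\xi_e=c_e-c_{e-1}$ and
$$\kappa_e=\Big(r_e\int_0^1e^{-c_{e-1}-\sigma\xi_e}d\sigma\Big)^{-1},\quad
\alpha_e=\kappa_ee^{-c_{e-1}}=\frac{\xi_e}{r_e(1-e^{-\xi_e})},\quad
\beta_e=\kappa_ee^{-c_e}=\frac{\xi_e}{r_e(e^{\xi_e}-1)}.$$
These are the flux coefficients of Scharfetter and Gummel (1969). With $1/\infty=0$, define a $K\times K$ matrix $A(c)$ and a vector $F(c)$ by
$$(A(c)G)_e=\alpha_e\frac{G_e-G_{e-1}}{m_{e-1}}-\beta_e\frac{G_{e+1}-G_e}{m_e},\qquad F(c)=\alpha-\beta-\psi(A(c))\,g. \tag{1}$$
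The matrix $A(c)$ is $\operatorname{diag}(\kappa)$ times a symmetric positive semidefinite matrix, so its spectrum lies in $[0,\infty)$. Hence $F$ is smooth jointly in $c$, $r$, $g$ and the numbers $1/m_a$.

**Definition 4.1.** A *regular solution* of a chain is a zero $c$ of $F$ at which $F'(c)$ is invertible. Its *jump* is $c_K$.

If several chains are joined at their end reservoirs, $A$ is block diagonal. The equations for the increments $\xi$ then decouple, and regular solutions of the pieces combine freely.

**Proposition 4.2 (Switches).** *For every $\gamma>0$ there is a chain with the following properties. All its interior rooms are wells with $n_a>0$. It has two regular solutions, with jumps $\Delta^+\in(\gamma/2,2\gamma)$ and $\Delta^-\in(-2\gamma,-\gamma/2)$.*

*Proof.* See Section A of the supplement. ∎

### 4.2 From Chains to Diffusions

Divide $(-L,L)^d$ into congruent cubes. List them as $C_1,C_2,\dots$ in snake order, so that $C_1$ is a corner cube and consecutive cubes share a face. If $d\ge2$, let $C_0$ be the exterior of $[-L,L]^d$. If $d=1$, list the intervals from left to right, let $C_0$ be the left half-line, and append the right half-line to the list. We call all these sets *cells*.

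Form a chain with one reservoir for each cell and a copy of a fixed switch between consecutive cells. Choosing one of the two states in each copy gives a regular solution $c$, which we call a *configuration*. Let $f_c$ be the step function whose value on each cell is the height of its reservoir. Let $\nu_c$ be the probability density proportional to $\nu e^{f_c}$.

**Proposition 4.3 (Simultaneous realization).** *For every $\varepsilon>0$ there is a smooth positive probability density $\mu$, equal to $\nu$ outside a compact set and with $\|\mu-\nu\|_1<\varepsilon$, such that the following holds. For every configuration $c$, some $p\in\mathcal P_\nu$ satisfies $\Phi_t(p)=\mu$ and $\|p-\nu_c\|_1<\varepsilon$.*

*Proof.* See Section B of the supplement. ∎

The convergence of diffusions with high barriers to finite chains is classical (see, e.g., Peletier et al., 2010). The additional content of Proposition 4.3 is that the equality $\Phi_t(p)=\mu$ holds exactly before the limit is taken.

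It remains to choose the states of the switches. We use the tracking rule known in signal coding as delta modulation.

*Proof of Theorem 3.1.* Densities proportional to $\nu e^f$ with $f\in C_c^\infty$ are dense in the set of all densities. Indeed, if $P\in C_c^\infty$ is a density, then $(P+\delta\nu)/(1+\delta)$ has this form for each $\delta>0$. We may therefore assume that $P_i\propto\nu e^{f_i}$, with every $f_i$ smooth and supported in $(-L,L)^d$.

Fix $\gamma>0$ and take the switch of Proposition 4.2. Choose the cubes so small that their diameter times the Lipschitz constant of each $f_i$ is at most $\gamma/2$.

Fix $i$. Let $z_k$ be the value of $f_i$ at the center of $C_k$, with $z_k=0$ on unbounded cells. Then $|z_k-z_{k-1}|\le\gamma/2$. Define reservoir heights by $y_0=0$ and
$$y_k=y_{k-1}+\begin{cases}\Delta^+&\text{if }y_{k-1}\le z_{k-1},\\ \Delta^-&\text{otherwise.}\end{cases}$$
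In the first case $y_k-z_k\in[y_{k-1}-z_{k-1},\,5\gamma/2]$, and the second case is symmetric. By induction, $|y_k-z_k|\le5\gamma/2$ for all $k$.

The resulting configuration $c$ satisfies $|f_c-f_i|\le3\gamma$, so $\|\nu_c-P_i\|_1\le e^{6\gamma}-1$. The chain is the same for every $i$. Taking $\gamma$ small and applying Proposition 4.3 proves the theorem. ∎

## 5 Consequences for Calibration Tests

Let $P_{|X}$ be a prediction of an outcome $Y$. Let $k$ be a kernel on predictions, and let $l$ be a kernel on outcomes with reproducing kernel Hilbert space $\mathcal F_l$. The kernel calibration-conditional Stein discrepancy of Glaser et al. (2023) is
$$\mathrm{KCCSD}=\mathbb E\Big[k(P_{|X},P_{|X'})\,\big\langle S(P_{|X},Y),S(P_{|X'},Y')\big\rangle_{\mathcal F_l^d}\Big],$$
where $S(p,y)=l(y,\cdot)s_p(y)+\nabla_yl(y,\cdot)$ and $(X',Y')$ is an independent copy of $(X,Y)$. The squared kernel calibration error (SKCE) of Widmann et al. (2021) is the squared MMD, for the kernel $k\otimes l$, between $(P_{|X},Y)$ and $(P_{|X},\tilde Y)$, where $\tilde Y$ is drawn from $P_{|X}$.

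**Proposition 5.1.** *Assume $\int\|s_\nu\|^2\nu<\infty$. Let $l$ be a Gaussian or inverse multiquadric kernel, and let $k$ be any kernel that depends on its arguments only through $\Phi_t$. Let $P_1,P_2$ be positive densities and let $P_*\propto\sqrt{P_1P_2}$.*

*For every $\varepsilon>0$ there are $p_1,p_2,p_*\in\mathcal P_\nu$, within $\varepsilon$ of $P_1,P_2,P_*$ in $L^1$, such that, for $X$ uniform on $\{1,2\}$ and $P_{|X}=p_X$:*

1. *if $Y\sim p_*$ independently of $X$, then $\mathrm{KCCSD}=0$;*
2. *if $Y\mid X\sim p_{3-X}$, then $\mathrm{SKCE}=0$.*

*Proof.* Take $p_1,p_2$ from Theorem 3.1 and let $p_*\propto\sqrt{p_1p_2}$. By the Cauchy–Schwarz inequality, $p_*\to P_*$ in $L^1$ as $p_i\to P_i$. The kernel $k$ takes a single value $k_0$ on $\{p_1,p_2\}^2$.

In the first case, $(s_{p_1}+s_{p_2})/2=s_{p_*}$, so $\mathrm{KCCSD}=k_0\|\mathbb E\,S(p_*,Y)\|^2$. All expectations exist because $p_*/\nu$ is bounded and the scores lie in $L^2(\nu)$. Every $f\in\mathcal F_l$ is bounded with bounded gradient. Thus $fp_*\in W^{1,1}$ and $\int\nabla(fp_*)=0$, which says that $\mathbb E\,S(p_*,Y)=0$.

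In the second case, the SKCE is $k_0$ times the squared MMD between the laws of $Y$ and $\tilde Y$. Both laws equal $(p_1+p_2)/2$. ∎

For instance, take $P_1=\mathcal N(-z,I)$ and $P_2=\mathcal N(z,I)$ with $\|z\|$ large, so that $P_*=\mathcal N(0,I)$. In both cases every prediction is nearly singular with respect to the true conditional law of the outcome. The population statistic is nevertheless zero.

## 6 Conclusion

On $\mathcal P_\nu$, the law of a Langevin diffusion at one finite time determines no nonconstant functional of the target that is continuous in total variation. This answers the question of Glaser et al. (2023) in the negative. It also shows that the failure is not confined to special shapes of target.

Our construction uses scores that become large on thin sets as the approximation improves. We make no claim about classes with a fixed bound on the score, about log-concave targets, or about embeddings that combine several times. A guarantee for a finite-time diffusion kernel has to use additional structure of some such kind.

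# Supplementary Material

## A Construction of a Switch

A *regular pair* of a map between Euclidean spaces of equal dimension consists of two points with the same image, with distinct first coordinates, at both of which the derivative is invertible. By the inverse function theorem, regular pairs and regular zeros persist under small $C^1$ perturbations. Regular pairs are also unchanged by invertible affine transformations of the image. For holomorphic maps, locally uniform convergence implies $C^1_{\rm loc}$ convergence.

### A.1 A Collision for Four Sites

For $n\le4$, let $H_n(V)$ be the $n\times n$ tridiagonal matrix with diagonal $V_1,\dots,V_n$, subdiagonal entries $1$, and superdiagonal entries $d_1=1,d_2,\dots,d_{n-1}$. Put $Y^{(n)}(V)=e^{H_n(V)}\mathbf e_1$ and $D_n(z)=\det(z-H_n)$.

**Lemma A.1.** *For some $d_2,d_3>0$, the map $Y^{(4)}$ has a regular pair.*

*Proof.* We use the formula $Y^{(n)}=\frac1{2\pi i}\oint e^z(z-H_n)^{-1}\mathbf e_1\,dz$. All expansions below are locally uniform in complex values of the free variables.

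*Two sites.* The function $f(x)=Y^{(2)}_1(-2x,x)$ is real analytic. Expanding in the off-diagonal entries gives, for real $x$,
$$f(x)\ge e^{-2x}+\int_0^1(1-\tau)e^{x(3\tau-2)}d\tau .$$
Hence $f(x)\to\infty$ as $x\to\pm\infty$, and a large regular value of $f$ has at least two preimages. It follows that the map
$$(V_1,V_2)\mapsto\big(Y_1^{(2)},\,V_1+2V_2\big) \tag{A.1}$$
has a regular pair.

*Three sites.* Freeze $V_3=B$, set $d_2=B^{9/2}e^{-B}$, and let $B\to\infty$. Write $\doteq$ for equality up to an exponentially small error. We have $D_3=(z-B)D_2-d_2(z-V_1)$. The first two entries of $(z-H_3)^{-1}\mathbf e_1$ are
$$\frac{(z-V_2)(z-B)-d_2}{D_3(z)}\qquad\text{and}\qquad\frac{z-B}{D_3(z)}.$$
A fixed circle around the spectrum of $H_2$ contributes $Y^{(2)}+O(d_2)$. The remaining root $\lambda\doteq B$ satisfies $\lambda-B=d_2(\lambda-V_1)/D_2(\lambda)$. Its residues give
$$Y_1^{(3)}\doteq Y_1^{(2)}+\frac{B^{9/2}}{D_2(B)^2},\qquad Y_2^{(3)}\doteq Y_2^{(2)}+\frac{B^{9/2}(B-V_1)}{D_2(B)^2}.$$
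Since $D_2(B)^{-2}=B^{-4}\big(1+2(V_1+V_2)/B+O(B^{-2})\big)$, the map
$$\big(Y_1^{(3)}-B^{1/2},\ B^{-1/2}Y_2^{(3)}-B\big)$$
converges to (A.1). Fix $B$ so large that $(V_1,V_2)\mapsto(Y_1^{(3)},Y_2^{(3)})$ has a regular pair when $V_3=B$. This also fixes $d_2$.

*Four sites.* Let $V_3$ vary again. Set $V_4=E+v$ and $d_3=E^{11/2}e^{-E}$, and let $E\to\infty$. The last entry of $(z-H_4)^{-1}\mathbf e_1$ is $1/D_4$, where $D_4=(z-V_4)D_3-d_3D_2$. Its first three entries form the vector $(z-H_3)^{-1}(\mathbf e_1+d_3\mathbf e_3/D_4)$.

Separating the root $\lambda\doteq E+v$ as before, we obtain
$$S:=E^3e^{-E}Y_4^{(4)}\to e^v,\qquad Y_i^{(4)}\doteq Y_i^{(3)}+E^{5/2}S\,[(\lambda-H_3)^{-1}]_{i3}\quad(i\le3).$$
Up to $O(E^{-3})$, the three resolvent entries are $0$, $d_2E^{-2}$ and $E^{-1}+(V_3-v)E^{-2}$. Therefore
$$\big(Y_1^{(4)},\ Y_2^{(4)}-d_2E^{1/2}S,\ E^{-1/2}Y_3^{(4)}-ES,\ S\big)\longrightarrow\big(Y_1^{(3)},\ Y_2^{(3)},\ e^v(V_3-v),\ e^v\big).$$
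The left side is an invertible linear image of $Y^{(4)}$. The right side has a regular pair with $V_3=B$ and $v=0$. Taking $E$ large finishes the proof. ∎

### A.2 Proof of Proposition 4.2

Rescaling all resistances reduces the problem to $t=1$.

**Dynamical form** Let $G$ solve $G'=-AG-(\alpha-\beta)$ with $G(0)=g$. Then
$$G(1)=-\Big(\int_0^1e^{-\tau A}d\tau\Big)F(c),$$
and the matrix in parentheses is invertible. So $F$ and $G(1)$ have the same regular zeros.

For wells, put $\rho_a=m_a+G_{a+1}-G_a$ and $w_a=\rho_a/m_a$. For reservoirs, put $w_a=1$. The flux through door $e$ is
$$J_e:=-G_e'=\alpha_ew_{e-1}-\beta_ew_e,$$
and $\rho_a'=J_a-J_{a+1}$ with $\rho_a(0)=n_a$.

Take four wells and five doors, with $n=(1,0,0,0)$. The equation $G(1)=0$ becomes
$$\rho_i(1)=m_i\quad(1\le i\le4),\qquad\int_0^1J_1\,d\tau=g_1. \tag{A.2}$$
Mass leaves well $i$ to the right at rate $k_i^+=\alpha_{i+1}/m_i$ and to the left at rate $k_i^-=\beta_i/m_i$.

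**Step 1: idealized end doors** Temporarily set $\alpha_1=\beta_1=\beta_5=0$ and treat $\alpha_5$ as an unknown. Let $V^\pm$ be the pair of Lemma A.1, and let $y$ be its common image. The entries of $y$ are positive, because the sub- and superdiagonal entries of $H_4$ are.

For large $R$, set $m_i=e^{-R}R^{i-1}y_i$. Any positive pair $(\alpha_e,\beta_e)$ arises from a unique $r_e>0$ and $\xi_e=\log(\alpha_e/\beta_e)$. For $i\le3$, fix $r_{i+1}$ so that $k_i^+=R$ and $k_{i+1}^-=d_i/R$ occur at the same value of $\xi_{i+1}$. That value is $\log R+O(1)$.

For fixed $r$, the map $\xi\mapsto\alpha$ is an increasing diffeomorphism onto $(0,\infty)$. We may therefore use the unknowns $V_i=R-k_i^+$, $1\le i\le4$. We have
$$\frac{d\log\alpha}{d\xi}=\frac1\xi-\frac1{e^\xi-1},\qquad\log\beta=\log\alpha-\xi .$$
Hence $d\log k_{i+1}^-/dV_i=O(R^{-1}\log R)$ for bounded $V$, and $Rk_{i+1}^-\to d_i$ in $C^1_{\rm loc}$.

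Writing $\rho_i(\tau)=e^{-R\tau}R^{i-1}x_i(\tau)$ gives
$$x_i'=(V_i-k_i^-)x_i+(1-V_{i-1}/R)x_{i-1}+Rk_{i+1}^-x_{i+1},\qquad x(0)=\mathbf e_1,$$
where the terms containing $x_0$ or $x_5$ are omitted. Thus $x(1)\to Y^{(4)}(V)$ in $C^1_{\rm loc}$. For large $R$, the first four equations of (A.2) therefore have two regular solutions, which tend to $V^\pm$. Moreover,
$$\int_0^1\rho_1\,d\tau=R^{-1}+V_1R^{-2}+O(R^{-3}).$$
Since $V_1^+\ne V_1^-$, we can fix $R$ so that this integral differs between the two solutions.

**Step 2: opening the first door** Add the unknown $k_1^-$ and the last equation of (A.2), which reads $k_1^-\int_0^1\rho_1=-g_1$. At $g_1=0$ and $k_1^-=0$, the enlarged Jacobian is block triangular and invertible. Fix $g_1<0$ small. Both solutions persist, with positive and distinct values of $k_1^-$.

**Step 3: finite resistances** At doors $1$ and $5$, use the unknowns $j_e=\xi_e/r_e$. As $r_1,r_5\to\infty$,
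$$(\alpha_1,\beta_1)\to(0,-j_1)\ \text{ on }\{j_1<0\},\qquad(\alpha_5,\beta_5)\to(j_5,0)\ \text{ on }\{j_5>0\},$$
in $C^1_{\rm loc}$. So for all large $r_1,r_5$ the actual chain has two regular solutions near those of Step 2. They depend continuously on $r_1$, and $j_1^+-j_1^-$ stays away from zero.

Fix $r_5$. The difference between the two jumps is $r_1(j_1^+-j_1^-)+O(1)$. It is continuous and unbounded in $r_1$, so its range contains a half-line.

**Step 4: small jumps of opposite signs** Choose two chains from Step 3 whose jump differences differ by $2\gamma$, and join them. The states $(+,-)$ and $(-,+)$ then have jumps that differ by $2\gamma$.

Append a chain with a single door. Its regular solution is $\xi=rg$, which can be any real number. We choose it so that the two total jumps are $\gamma$ and $-\gamma$.

Finally, perturb $g$ slightly so that the vanishing initial masses become positive. Replace the two junction reservoirs by wells of very large finite mass, whose initial masses are then also positive. Both regular solutions persist, with jumps arbitrarily close to $\pm\gamma$. ∎

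## B Proof of Proposition 4.3

The cells and the chain are now fixed. Put $Q_i=(-L-i,L+i)^d$ for $i=1,2,3$, and $q_0=2+2/d$. The small parameters are
$$\ell\to0,\qquad\eta=\ell^d,\qquad h=\eta^4 .$$

### B.1 The Common Embedding

**Rooms** Let $x_k$ be the center of the face shared by consecutive cells $C_{k-1}$ and $C_k$. Realize the wells of the corresponding switch as a row of adjacent boxes in $C_k$, starting at $x_k$ and running perpendicular to that face. The box of well $a$ has length $n_a\ell/\nu(x_k)$, and its cross-section is an axis-parallel cube of side $\ell$. Its $\nu$-mass is therefore $\eta(n_a+o(1))$.

What remains of each cell realizes its reservoir. This gives rooms $R_0,\dots,R_K$.

**Walls and doors** Let $W$ be the set of points at sup-norm distance less than $h$ from the boundary of some room. Then $|W|=O(h)$.

Rooms $e-1$ and $e$ meet in an end face of a well. Let $\Gamma_e$ be the concentric cube of side $\ell/2$ in that face, with $|\Gamma_e|=1$ if $d=1$. The *door* is $D_e=(-h,h)\times\Gamma_e\subset W$. We rescale its normal coordinate to $\sigma\in(0,1)$, increasing from room $e-1$ to room $e$.

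**The density** For each reservoir $a$, fix a function $b_a\in C_c^\infty(Q_1)$ of integral one, supported in the interior of its cell. Put $g_0=g_{K+1}=0$ and define
$$\mu^0=\begin{cases}
(m_a/n_a)\,\nu&\text{on }R_a\setminus W,\ a\text{ a well},\\
\nu-\eta(g_{a+1}-g_a)b_a&\text{on }R_a\setminus W,\ a\text{ a reservoir},\\
2h\eta/(r_e|\Gamma_e|)&\text{on }D_e,\\
h\eta^2&\text{on the rest of }W.
\end{cases}$$
For small $\ell$ we have $h\eta^2\le\mu^0\le Ch$ on $W$.

We smooth $\mu^0$ by extending, with cutoff functions, first the door values and then the room values a distance $h'$ into the wall. The result $\mu$ is smooth, satisfies $\mu^0\le\mu\le C$ on $W$, and equals $\mu^0$ outside a set $E\subset W$. Choose $h'\le h^2$ so small that $|E|^{1-2/q_0}\le h^3$. On each door, $\mu$ is constant except within distance $h'$ of its two ends.

The total mass of $\mu$ is $1+o(\eta)$. We make it one by changing the coefficient of $b_0$ by $o(\eta)$. Then $\mu=\nu$ outside $Q_1$, and $\|\mu-\nu\|_1\to0$. The density $\mu$ does not depend on the configuration.

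### B.2 Uniform Inequalities

Until Section B.6 we work on a bounded open cube $\Omega\supset\overline{Q_3}$. For measurable $U$ with $|U|\le M_0$, set
$$p=\mu e^U,\qquad d\pi=\frac{p\,dx}{\eta},\qquad\mathcal E(v,v')=\int_\Omega\nabla v\cdot\nabla v'\,d\pi,\qquad\zeta=\frac{\nu-\mu}{p}.$$
Write $\mathcal E(v)=\mathcal E(v,v)$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. Let $\mathcal L\ge0$ be the self-adjoint operator of the form $\mathcal E$ with domain $H^1(\Omega)$. Note that $\langle\zeta,1\rangle=0$.

Constants $C$ and terms $o(1)$, as $\ell\to0$, may depend on $M_0$ and on the fixed data. They are uniform in $U$ and $\Omega$.

Put $R_a^\circ=(R_a\setminus\overline W)\cap Q_3$. We write $\operatorname{avg}$ for a Lebesgue or surface average, and $\bar v_a=\operatorname{avg}_{R_a^\circ}v$.

**Lemma B.1.** *We have $\pi(W)=o(1)$. There is $q>2$ such that every $v\in H^1(\Omega)$ satisfies the following.*

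*(a) $\|v-\bar v_a\|^2_{L^2(R_a^\circ,\pi)}\le C\mathcal E(v)$ and $\|v-\bar v_a\|^2_{L^{q_0}(R_a^\circ,\pi)}\le o(1)\mathcal E(v)$.*

*(b) $\operatorname{avg}_{D_e}|\partial_\sigma v|^2\le C\mathcal E(v)$. On the end of $D_e$ adjacent to room $a$, the trace satisfies $\operatorname{avg}|v-\bar v_a|^2\le o(1)\mathcal E(v)$. Consequently $|\bar v_e-\bar v_{e-1}|^2\le C\mathcal E(v)$.*

*(c) $\|v\|^2_{L^q(Q_3,\pi)}\le C\mathcal N(v)$, where $\mathcal N(v)=\int_{Q_3}(v^2+|\nabla v|^2)\,d\pi$.*

*(d) $\big|\langle\zeta,v\rangle-\sum_eg_e(\bar v_{e-1}-\bar v_e)\big|\le o(1)\mathcal E(v)^{1/2}$.*

*Proof.* First, $\pi(W)\le C(h|W|+|E|)/\eta\to0$.

(a) For reservoirs, the sets $R_a^\circ$ are uniformly bi-Lipschitz images of fixed connected Lipschitz domains. To account for the notch occupied by the wells, rescale a fixed bi-Lipschitz map from a half-space onto a half-space with a box removed, chosen to be the identity outside a bounded set. For wells, the same uniformity holds after dilation by $1/\ell$.

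On all these sets, $p$ is bounded above and below. For $2\le q'\le q_0$, the Poincaré–Sobolev inequality gives
$$\|v-\bar v_a\|^2_{L^{q'}(R_a^\circ,\pi)}\le C\,\mathcal E(v)\times\begin{cases}\eta^{1-2/q'}&\text{for a reservoir},\\ \ell^2&\text{for a well}.\end{cases} \tag{B.1}$$

(b) The first bound follows from $\mu\ge2h\eta/(r_e|\Gamma_e|)$ on $D_e$. Next take a box $B\subset R_a^\circ$ that rests on the end of the door and has sides comparable to $\ell$. The scaled trace inequality bounds the average in question by
$$C\ell^{2-d}\int_B|\nabla v|^2dx+C\ell^{-d}\int_B|v-\bar v_a|^2dx .$$
The first term is at most $C\ell^2\mathcal E(v)$. The second is $o(1)\mathcal E(v)$ by (a) and Hölder's inequality, since $\pi(B)\le C$. Integrating $\partial_\sigma v$ across the door gives the last claim.

(c) The room boundaries lie in a bounded number of coordinate hyperplanes. Distinct parallel ones are at distance at least $\ell/C$. So for each $x\in W$ there is $z\in\{0,3h\}^d$ with $x+z\notin W$. Integrating along these segments and using $\mu\ge h\eta^2$ on $Q_3$, we get
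$$\int_Wv^2dx\le C\int_{Q_3\setminus W}v^2dx+Ch^2\int_{Q_3}|\nabla v|^2dx\le C\int_{Q_3\setminus W}v^2dx+\frac{Ch}{\eta}\int_{Q_3}|\nabla v|^2d\pi. \tag{B.2}$$
The right side is at most $C\eta\,\mathcal N(v)$. Hence $\int_{W\setminus E}v^2d\pi\le Ch\,\mathcal N(v)$.

The ordinary Sobolev inequality gives $\|v\|^2_{L^{q_0}(Q_3,dx)}\le C(h\eta)^{-1}\mathcal N(v)$. Together with Hölder's inequality on $E$, this yields
$$\|v\|^2_{L^2(W,\pi)}\le Ch\,\mathcal N(v),\qquad\|v\|^2_{L^{q_0}(W,\pi)}\le Ch^{-2}\mathcal N(v).$$
Interpolation with $1/q=1/3+1/(3q_0)$ proves (c) on $W$. On each $R_a^\circ$, it follows from (B.1) and $\pi(R_a^\circ)\ge1/C$.

(d) Both terms are unchanged when a constant is added to $v$. So assume $\bar v_0=0$. By (b), all the means are then $O(\mathcal E(v)^{1/2})$.

We have $\langle\zeta,v\rangle=\eta^{-1}\int(\nu-\mu)v\,dx$. By the definition of $\mu$ and (B.1), room $a$ contributes $(g_{a+1}-g_a)\bar v_a+o(1)\mathcal E(v)^{1/2}$. By (B.2), the wall contributes at most $C\eta^{-1}h^{1/2}\mathcal E(v)^{1/2}=C\eta\,\mathcal E(v)^{1/2}$. Summation by parts finishes the proof. ∎

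### B.3 Convergence to the Chain

Let $w$ solve $\mathcal Lw=\zeta$. Define
$$u=\psi(\mathcal L)w+\text{constant},\qquad\text{normalized by }\bar u_0=1 .$$
Lemma B.1(b,d) gives $\mathcal E(w)\le C$, and hence $\mathcal E(u)\le C$. Since $(1-e^{-t\lambda})\psi(\lambda)=\lambda e^{-t\lambda}$, we have
$$u=e^{-t\mathcal L}(u+\zeta). \tag{B.3}$$
Our aim is to find $U$ with $u=e^{-U}$. In that case (B.3) becomes $e^{-t\mathcal L}(\nu/p)=\mu/p$. This says that the diffusion reflected at $\partial\Omega$ carries $\nu$ to $\mu$.

For heights $c$, let $U_c$ equal $c_a$ on $R_a\setminus W$, equal $c_{e-1}+\sigma\xi_e$ on $D_e$, and vanish elsewhere. Put
$$\|Z\|_*^2=\sum_a\operatorname{avg}_{R_a^\circ}Z^2+\sum_e\operatorname{avg}_{D_e}Z^2,\qquad j_e(v)=\kappa_e(c)\,(\bar v_{e-1}-\bar v_e).$$

**Lemma B.2.** *Consider any sequence with $\ell\to0$, $c\to c^\infty$, $U=U_c+Z$, $|U|\le M_0$ and $\|Z\|_*\to0$. Then $j(u)\to\psi(A(c^\infty))\,g$.*

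*Proof.* Let $\delta_e$ be the signed sup-norm distance to the boundary of $\overline{R_0}\cup\dots\cup\overline{R_{e-1}}$, negative inside this set. Let $\sigma_e$ be $(\delta_e+h)/(2h)$ truncated to $[0,1]$, and put
$$\varphi_e=r_e\kappa_e\int_{\sigma_e}^1e^{-c_{e-1}-\sigma\xi_e}\,d\sigma .$$
Off the wall, $\varphi_e$ equals $1$ on rooms $a<e$ and $0$ on the others. It is constant on every door except $D_e$, and $|\nabla\varphi_e|\le C/h$. Its energy is therefore bounded, and the part outside $D_e\setminus E$ is at most $C\eta+C|E|/(h^2\eta)=o(1)$.

Let $v$ be any sequence of bounded energy. Computing on $D_e\setminus E$ gives
$$\mathcal E(v,\varphi_e)=-\kappa_e\operatorname{avg}_{D_e}\big(\mathbf 1_{E^c}\,e^Z\,\partial_\sigma v\big)+o(1)=j_e(v)+o(1). \tag{B.4}$$
The second equality uses Lemma B.1(b) and the convergence of $\mathbf 1_{E^c}e^Z$ to $1$ in mean square on $D_e$. Taking $v=w$ and applying Lemma B.1(d) to $\varphi_e$, we obtain $j(w)\to g$.

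Now let $v$ have bounded energy, and put $v'=(1+\mathcal L)^{-1}v$. Then $\mathcal E(v')$ and $\|v'-v\|_{L^2(\pi)}$ are bounded. For a reservoir, $\pi(R_a^\circ)\ge1/(C\eta)$, so $\bar v'_a-\bar v_a\to0$.

For a well, test $\mathcal Lv'+v'-v=0$ with $\varphi_{a+1}-\varphi_a$. Using (B.1), (B.4), $\pi(W)\to0$ and $\pi(R_a^\circ)=m_ae^{c_a}+o(1)$, we find
$$j_{a+1}(v')-j_a(v')+m_ae^{c_a}(\bar v'_a-\bar v_a)=o(1).$$
By (1), these relations imply $(I+A(c))\,j(v')=j(v)+o(1)$.

By induction, $j(f(\mathcal L)w)\to f(A(c^\infty))g$ whenever $f$ is a polynomial in $(1+\lambda)^{-1}$. Such functions approximate $\psi$ uniformly on $[0,\infty)$. By Lemma B.1(b) and the spectral theorem, $|j(f(\mathcal L)w)|\le C\sup|f|$ for every bounded continuous $f$. Since $A(c^\infty)$ is diagonalizable with spectrum in $[0,\infty)$, the convergence extends to $f=\psi$. ∎

### B.4 Pointwise Bounds

We use two standard estimates.

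**Moser's estimate** (Moser, 1964; Saloff-Coste, 2002, Section 5.2). Let $O'\Subset O$ be bounded open sets, and let $\omega$ be a measurable weight bounded above and below on $O$. Suppose that, for some $q>2$,
$$\|v\|_{L^q(\omega)}^2\le S\int(v^2+|\nabla v|^2)\,\omega\qquad\text{for all }v\in H_0^1(O).$$
Then every weak solution of $\omega\,\partial_\tau v=\operatorname{div}(\omega\nabla v)$ on $O\times(0,\tau_0)$ satisfies
$$\operatorname*{ess\,sup}_{O'\times(\tau_0/2,\tau_0)}|v|\le C\,\|v\|_{L^2(O\times(0,\tau_0),\,\omega)},$$
where $C$ depends only on $S$, $q$, $\tau_0$ and $\operatorname{dist}(O',\partial O)$.

**Stampacchia's lemma** (Kinderlehrer and Stampacchia, 1980, Chapter II, Lemma B.1). Let $y\ge0$ be nonincreasing, with $(k'-k)\,y(k')\le C\,y(k)^{1+\delta}$ for all $k'>k\ge k_0$, where $\delta>0$. Then $y$ vanishes at $k_0+C'y(k_0)^\delta$, where $C'$ depends only on $C$ and $\delta$.

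We need the following consequence. Let $v\in H^1(\Omega)$ and $v_k=(v-k)_+$. Suppose that $v_{k_0}$ vanishes outside $Q_2$, that $\pi(v>k_0)=o(1)$, and that $\mathcal E(v_k)\le C\int v_k\,d\pi$ for all $k\ge k_0$. Then
$$\operatorname{ess\,sup}v\le k_0+o(1). \tag{B.5}$$
To see this, put $y(k)=\pi(v>k)$. Lemma B.1(c) and Hölder's inequality give
$$\|v_k\|_q^2\le C\|v_k\|_q\,y(k)^{1-1/q}+C\|v_k\|_q^2\,y(k)^{1-2/q}.$$
The last term can be absorbed. Hence $(k'-k)\,y(k')\le\int v_k\,d\pi\le C\,y(k)^{2-2/q}$, and Stampacchia's lemma applies.

**Lemma B.3.** *The following bounds hold almost everywhere.*

*(a) $|\mathcal Lu|\le C$ on $Q_2$.*

*(b) $|u-\bar u_a|\le C\sqrt\eta$ on $(\Omega\setminus Q_2)\cap R_a$, for each unbounded room $a$.*

*(c) $\min_a\bar u_a-o(1)\le u\le\max_a\bar u_a+o(1)$ on $\Omega$.*

*Proof.* (a) We have $\mathcal Lu=e^{-t\mathcal L/2}f$, where
$$\|f\|_{L^2(\pi)}\le\sup_{\lambda\ge0}\big(\sqrt\lambda\,e^{t\lambda/2}\psi(\lambda)\big)\,\mathcal E(w)^{1/2}\le C .$$
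Apply Moser's estimate to $e^{-\tau\mathcal L}f$, using Lemma B.1(c).

(b) Put $v(\tau)=e^{-\tau\mathcal L}(u+\zeta)$ for $0\le\tau\le t$. Outside $Q_1$ we have $\zeta=0$, so (B.3) gives $v(0)=u=v(t)$ there. Thus $v$ extends to a $t$-periodic weak solution outside $\overline{Q_1}$. By the spectral theorem,
$$\int_0^t\|v(\tau)-u\|^2_{L^2(\pi)}\,d\tau\le t^2\mathcal E(u)+\mathcal E(w)\le C .$$
With Lemma B.1(a), this gives
$$\int_0^t\int_{(Q_3\setminus Q_1)\cap R_a}|v-\bar u_a|^2\,dx\,d\tau\le C\eta .$$
On this shell $p$ is bounded above and below. Moser's estimate with weight $p$, together with periodicity, yields $|v-\bar u_a|\le C\sqrt\eta$ near $\partial Q_2\cap R_a$ at all times.

Now test the equation with $(\pm(v-\bar u_a)-C\sqrt\eta)_+$, restricted to $(\Omega\setminus Q_2)\cap R_a$, and integrate over one period. The terms at times $0$ and $t$ cancel, so the test function has zero gradient. It vanishes near $\partial Q_2$ and hence everywhere. Continuity of $v$ in $L^2$ gives the claim at $\tau=t$.

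(c) Fix $\delta>0$ and let $k_0=\max_a\bar u_a+\delta$. By (b), $(u-k_0)_+$ vanishes outside $Q_2$ for small $\ell$. The $L^{q_0}$ bound in Lemma B.1(a) and $\pi(W)=o(1)$ give $\pi(u>k_0)=o(1)$. By (a),
$$\mathcal E((u-k)_+)=\langle\mathcal Lu,(u-k)_+\rangle\le C\int(u-k)_+\,d\pi\qquad(k\ge k_0).$$
So (B.5) gives the upper bound, since $\delta$ is arbitrary. The same argument applied to $-u$ gives the lower bound. ∎

### B.5 An Exact Solution on the Cube

Fix a configuration $c^*$, and let $|\cdot|$ denote the maximum norm on vectors. Put $M=2|c^*|+2$. For $0<\varrho\le1$ and $\theta>0$, consider the closed convex set
$$\mathcal K=\big\{(c,Z)\in\mathbb R^K\times L^2(\Omega):\ |c-c^*|\le\varrho,\ |Z|\le M\text{ a.e.},\ \|Z\|_*\le\theta\big\}.$$
For $(c,Z)\in\mathcal K$, take $U=U_c+Z$ and the associated $u$. The preceding lemmas apply with $M_0=2M$. We now define a map $(c,Z)\mapsto(\tilde c,\tilde Z)$ of $\mathcal K$ into itself.

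**The heights** Put
$$\mathcal R=\alpha(c)-\beta(c)-j(u),\qquad\tilde c=c-F'(c^*)^{-1}\mathcal R .$$
For all sufficiently small $\varrho$, we have $|c-c^*-F'(c^*)^{-1}F(c)|\le\varrho/2$ whenever $|c-c^*|\le\varrho$. By Lemma B.2 and compactness of this ball, we can then fix $\theta$ such that
$$|F'(c^*)^{-1}(\mathcal R-F(c))|\le\varrho/2$$
on $\mathcal K$, for all small $\ell$ and all $\Omega$. It follows that $|\tilde c-c^*|\le\varrho$ and $|\mathcal R|\le C\varrho$.

By the definitions of $\alpha$, $\beta$ and $j$,
$$\mathcal R_e=\kappa_e\big[(e^{-c_{e-1}}-\bar u_{e-1})-(e^{-c_e}-\bar u_e)\big],\qquad e^{-c_0}=\bar u_0. \tag{B.6}$$
Hence $|\bar u_a-e^{-c_a}|\le C\varrho$, with $C$ independent of $\varrho$. We take $\varrho$ small enough that $c'_a:=-\log\bar u_a$ is defined and $|c'-c^*|\le1/2$. By Lemma B.3(c), $u$ is then positive and $|\log u|\le|c^*|+3/4$ for small $\ell$.

**The profile** Let $H_W$ be the space of functions in $H^1(\Omega)$ that vanish outside $W$. By the Lax–Milgram theorem, there is a unique $\tilde U$ with $\tilde U+\log u\in H_W$ and
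$$\int\mu\,\nabla\tilde U\cdot\nabla v\,dx=-\int p\,\nabla u\cdot\nabla v\,dx\qquad\text{for all }v\in H_W. \tag{B.7}$$
Set $\tilde Z=\tilde U-U_{c'}$.

Testing (B.7) with $\tilde U+\log u$ gives $\mathcal E(\tilde U)\le C$. Next, test it with $(\pm\tilde U-k)_+$ for $k\ge|c^*|+3/4$. By Lemma B.3(a) and $\pi(W)=o(1)$, the hypotheses of (B.5) hold. Therefore $|\tilde U|\le|c^*|+1$ and $|\tilde Z|\le M$ for small $\ell$.

We claim that $\|\tilde Z\|_*=o(1)$, uniformly on $\mathcal K$. On $R_a^\circ$ we have $|\tilde Z|\le C|u-\bar u_a|$, so the room terms tend to zero by (B.1).

Consider a door, and put $\sigma_0=h'/(2h)$. For $\sigma_0<\sigma<1-\sigma_0$, the density $\mu$ is constant and $U_{c'}$ is affine. So (B.7) gives $\Delta\tilde Z=e^U\mathcal Lu$ there, and hence $\Delta(\tilde Z^2)\ge-C$.

Let $0\le\chi\le1$ be a fixed smooth cutoff, rescaled to have compact support in $\Gamma_e$, with $\chi=1$ if $d=1$. The function
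$$I(\sigma)=\operatorname{avg}_{\Gamma_e}\big(\chi\,\tilde Z(\sigma,\cdot)^2\big)$$
satisfies $I''\ge-Ch^2/\ell^2$ on $(\sigma_0,1-\sigma_0)$, in the sense of distributions.

At the two ends of the door, $\tilde U$ has the trace of $-\log u$. Lemma B.1(b), applied to $u$, shows that $I(0)$ and $I(1)$ tend to zero. The same holds at $\sigma_0$ and $1-\sigma_0$, because $\sigma_0\to0$ and $\operatorname{avg}_{D_e}|\partial_\sigma\tilde Z|^2\le C$. The lower bound on $I''$ now forces $I\to0$ uniformly between these points.

Since $\tilde Z$ is bounded, letting $\chi$ increase to $1$ proves the claim. Thus $(\tilde c,\tilde Z)\in\mathcal K$ for all $\ell$ below a threshold that is independent of $\Omega$.

**The fixed point** Fix such an $\ell$ and fix $\Omega$. The functions $\tilde U$ are bounded in $H^1(\Omega)$, so the image of our map is relatively compact.

The map is also continuous. Along a convergent sequence in $\mathcal K$, the weights $p$ are uniformly elliptic and converge in measure. The normalized solutions $w$ and their images under each power of $(1+\mathcal L)^{-1}$ therefore converge strongly in $H^1$. The polynomial approximation used in Lemma B.2 gives the same for $u$. Then $\log u$ and $\tilde U$ converge in $H^1$ as well.

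Schauder's theorem gives a fixed point. There $\mathcal R=0$, so $c'=c$ by (B.6), and consequently $U=\tilde U$. In particular $e^{-U}-u\in H_W$. Since $p\nabla e^{-U}=-\mu\nabla U$, equation (B.7) becomes
$$\int p\,\nabla(e^{-U}-u)\cdot\nabla v\,dx=0\qquad\text{for all }v\in H_W .$$
Taking $v=e^{-U}-u$ shows that $u=e^{-U}$. By (B.3),
$$p\,e^{-t\mathcal L}(\nu/p)=\mu\quad\text{on }\Omega. \tag{B.8}$$

The wells and walls have volume $o(1)$. So (B.1), Lemma B.3(b) and the bounds on $\tilde U$ give, uniformly in $\Omega$,
$$|U|\le|c^*|+1,\qquad\int_\Omega|\nabla U|^2\mu\,dx\le C\eta,\qquad\int_\Omega\big|\mu e^U-\nu e^{f_{c^*}}\big|\,dx\le C\varrho+o(1). \tag{B.9}$$

### B.6 Smoothness and Passage to the Whole Space

There are finitely many configurations. Choose $\varrho$ small for all of them, and then one sufficiently small $\ell$. This fixes $\mu$. For each configuration, let the cubes $\Omega$ increase to $\mathbb R^d$.

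For $k\ge1$ put $u^{(k)}=\mathcal L^ku$. As in Lemma B.3(a), each $u^{(k)}$ is bounded on every compact set, uniformly for large $\Omega$. We also have
$$\operatorname{div}(\mu\nabla U)=p\,u^{(1)},\qquad-\operatorname{div}(p\nabla u^{(k)})=p\,u^{(k+1)} .$$
Since $\mu$ is smooth and positive, the first equation bounds $U$ in $C^{1,1/2}_{\rm loc}$. Applying interior elliptic estimates alternately to these equations bounds all derivatives of $U$ locally, uniformly in $\Omega$.

Along a subsequence, $U$ therefore converges in $C^\infty_{\rm loc}(\mathbb R^d)$ to a function $U_\infty$. By Fatou's lemma, $U_\infty$ satisfies (B.9) on $\mathbb R^d$. Let $p_\infty$ be the probability density proportional to $\mu e^{U_\infty}$. Since $\mu=\nu$ outside a compact set, $p_\infty\in\mathcal P_\nu$. If $\varrho$ and $\ell$ were chosen small enough, then $\|p_\infty-\nu_{c^*}\|_1<\varepsilon$ and $\|\mu-\nu\|_1<\varepsilon$.

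It remains to identify the embedding of $p_\infty$. Fix a ball $B$ and take $\Omega\supset\overline B$. The semigroup $e^{-\tau\mathcal L}$ dominates the semigroup killed on leaving $B$. By (B.8), $\mu$ therefore dominates the time-$t$ law of the diffusion with drift $s_p$, started from $\nu\mathbf 1_B$ and killed on leaving $B$.

The drifts converge uniformly on $B$. By Girsanov's theorem, the same domination holds for the drift $s_{p_\infty}$. Letting $B$ increase to $\mathbb R^d$ and using non-explosion gives $\mu\ge\Phi_t(p_\infty)$. Both sides are probability densities, so
$$\Phi_t(p_\infty)=\mu .$$
This holds for every configuration with the same $\mu$, which proves Proposition 4.3. ∎
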